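\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\NPcoNP}{\mathrm{NP}\subseteq\mathrm{coNP/poly}}

\title{Nearly tight bounds on the size of auxiliary instances for early work
scheduling on identical parallel machines with common due date}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the maximization of total early work on $m\ge2$ identical parallel
machines with a common due date $d$. The linear time approximation schemes in
[Li, W. (2020). Improved approximation schemes for early work scheduling on
identical parallel machines with common due date] read the jobs once and replace
them by an auxiliary instance with $O(\Phi^2)$ distinct processing times, where
$\Phi=\min\{\sqrt{m/\epsilon},1/\epsilon\}$. We determine how far this step can be
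improved. One deterministic pass suffices to build an auxiliary instance with
$O(\Phi\log^2\frac1\epsilon)$ distinct processing times which preserves the optimal
value within $\epsilon md$. Conversely, for all small $\epsilon$, a one-pass
algorithm with this accuracy needs $\Omega(\Phi)$ bits of memory if it is
deterministic, and $\Omega(\Phi^{1-\gamma})$ bits for every fixed $\gamma>0$ if it is
randomized. These bounds use no complexity assumption. Finally, unless $\NPcoNP$,
the exponent cannot be lowered even by deterministic polynomial time preprocessing
with free access to the input: for fixed $0<\alpha\le1$ and $\gamma>0$, instances
with $m\le\epsilon^{-\alpha}$ cannot be compressed with this accuracy to
$O(\epsilon^{-(1+\alpha)/2+\gamma})$ bits.
\end{abstract}

\newpage
\section{Introduction}

In early work scheduling, $n$ jobs are distributed without preemption over $m$
identical machines, and only the work finished by a common due date $d$ is
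rewarded. The model describes situations in which a partly executed task keeps
part of its value, such as harvesting or collecting sensor data
(Sterna \& Czerniachowska, 2017).

An approximation scheme finds a schedule of value at least $1-\epsilon$ times the
optimum. It is an EPTAS if its running time is a function of $1/\epsilon$ times a
polynomial in the input length, and an FPTAS if that function is a polynomial.
Linear time schemes typically start by replacing the input with a small
\emph{auxiliary instance}. A \emph{one-pass algorithm} knows $m$, $d$ and
$\epsilon$, and reads the processing times once, in an arbitrary order. As in
(Cormode \& Vesel\'y, 2021), we count the memory kept while reading and do not
restrict the final computation.

For $m=2$, an approximation scheme is due to Sterna \& Czerniachowska (2017). For
fixed $m$, Chen et al.\ (2020) gave an FPTAS, and for arbitrary $m$, Gy\"orgyi \&
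Kis (2020) gave a polynomial time scheme. Li (2020) obtained an EPTAS and, for fixed
$m$, an FPTAS, both linear in $n$. They use the same auxiliary instance, which is
built in one pass and has $O(m/\epsilon)$ jobs of $O(1/\epsilon^2)$ distinct
processing times. It therefore has $O(\Phi^2)$ distinct processing times, where
\begin{equation}\label{eq:Phi}
\Phi=\min\{\sqrt{m/\epsilon},\,1/\epsilon\}.
\end{equation}
Schemes for general functions of the machine loads were given by Alon et al.\
(1998), Jansen et al.\ (2020) and, for fixed $m$, Chen et al.\ (2026). See Palma
Foster et al.\ (2026) for greedy and online algorithms.

The smallest summary that we know of comes from geometric rounding. It has
$O(\frac1\epsilon\log\frac1\epsilon)$ distinct processing times, whatever the value
of $m$. Cormode \& Vesel\'y (2021) note this bound for the makespan, and prove a
lower bound for bin packing that applies to comparison-based algorithms. Exact
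kernels for the makespan were studied by Knop \& Kouteck\'y (2020). Lower bounds on
the running time of related schemes (Chen et al., 2018, 2021) assume the
Exponential Time Hypothesis, whose refutation has recently been claimed (see Chen
et al., 2026). We do not use that hypothesis.

We show that the right size is essentially $\Phi$, the square root of the size in
(Li, 2020). In the following results the allowed error in the optimal value is
$\epsilon md$, which is equivalent to a relative error $\Theta(\epsilon)$.
\begin{itemize}
\item One deterministic pass yields an auxiliary instance with
$O(\Phi\log^2\frac1\epsilon)$ distinct processing times (Theorem~\ref{thm:aux}).
This improves on geometric rounding when $m=o(\epsilon^{-1}\log^{-2}\frac1\epsilon)$.
For fixed $m$, about $1/\sqrt\epsilon$ processing times suffice.
\item For all $m\ge2$ and all small $\epsilon$, deterministic one-pass algorithms
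need $\Omega(\Phi)$ bits (Theorem~\ref{thm:det}), and randomized ones need
$\Omega(\Phi^{1-\gamma})$ bits for every fixed $\gamma>0$ (Theorem~\ref{thm:rand}).
\item Unless $\NPcoNP$, no deterministic algorithm that is polynomial in the input
length and $1/\epsilon$ compresses all instances with $m\le\epsilon^{-\alpha}$ to
$O(\epsilon^{-(1+\alpha)/2+\gamma})$ bits, for fixed $0<\alpha\le1$ and $\gamma>0$
(Theorem~\ref{thm:comp}).
\end{itemize}

Several tools come from earlier work. Our tree of counters is modelled on the
q-digest of Shrivastava et al.\ (2004). The principle that many different numbers
have well spread subset sums underlies dense subset sum algorithms (Galil \&
Margalit, 1991) and the scheme of Chen et al.\ (2026). The closest predecessor of
Theorem~\ref{thm:embed} is the gap reduction of Chen et al.\ (2021), which encodes
a formula by numbers of nearly linear size. We need in addition large constraints
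and repeated jobs, and we give a separate proof that uses the sum of squares idea
of Behrend (1946). Decoding along disjoint lines is known from batch codes (Ishai
et al., 2004), and gap compositions from lossy kernelization (Lokshtanov et al.,
2017).

Section 2 fixes the notation, and Section 3 builds the smaller auxiliary instance.
Section 4 treats deterministic one-pass algorithms. Section 5 encodes systems of
constraints as scheduling instances. This encoding is applied to randomized
algorithms in Section 6 and to polynomial time preprocessing in Section 7. The last
section lists some open questions.

\section{Preliminaries}

An instance $I=({\cal J},{\cal M},p,d)$ of $P|d_j=d|X$ has $n$ jobs with positive
integer processing times $p_j$, $m\ge2$ machines and an integer due date $d$.
Auxiliary instances may have rational processing times. We call $p_j$ the
\emph{size} of job $J_j$, and write $p(S)$ for the total size of a set $S$ of jobs.
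A schedule is a partition $(S_1,\ldots,S_m)$ of the jobs, with loads $C_i=p(S_i)$
and early work
\[
X=\sum_{i=1}^m\min\{C_i,d\}.
\]
The largest value of $X$ is denoted by $OPT$. Throughout, $0<\epsilon\le\frac12$ and
logarithms are binary. An \emph{$\epsilon$-estimate} is a number that differs from
$OPT$ by at most $\epsilon md$.

Truncating sizes at $d$ does not change $X$. If the truncated sizes add up to more
than $2md$, filling the machines one after another gives $OPT=md$. Both steps are
possible in one pass, so in the upper bound we assume
\[
\text{A1: } p_j\le d\text{ for all }j,\qquad\qquad \text{A2: } p({\cal J})\le2md.
\]
Under A1, the LPT rule either finishes all jobs by time $d$ or gives every machine
a load of at least $d/2$ (Li, 2020, Section 2). Hence $OPT=p({\cal J})$ if
$p({\cal J})\le md/2$, and $OPT\ge md/2$ otherwise. An $\epsilon$-estimate together
with $p({\cal J})$ thus gives $OPT$ with relative error $2\epsilon$. Conversely, a
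number with relative error $\epsilon$ is an $\epsilon$-estimate.

For two job sets $A$ and $B$, let $\Delta(A,B)$ be the least number such that for
every schedule of either set there is a schedule of the other with
$\sum_i|C_i-C_i'|\le\Delta(A,B)$. This distance satisfies the triangle inequality,
and for disjoint unions
\begin{equation}\label{eq:union}
\Delta(A\cup A',B\cup B')\le\Delta(A,B)+\Delta(A',B').
\end{equation}
The optimal values of $A$ and $B$ differ by at most $\Delta(A,B)$. By
\eqref{eq:union}, this remains true after the same further jobs are added to both.

Adding one machine and one job of size $d$ raises $OPT$ by exactly $d$. We call
this \emph{padding}. In the lower bounds, a job is \emph{long} if its size is at
least $3d/4$. A long job is \emph{exact} in a schedule if its machine has load
exactly $d$.

\begin{theorem}\label{thm:long}
Suppose that all sizes are integers, $d\ge4$ and $p({\cal J})=md$. In a schedule
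with early work $X$, at most $2(md-X)$ long jobs are not exact.
\end{theorem}

\begin{proof}
Since the loads add up to $md$, we have $\sum_i|C_i-d|=2(md-X)$. A machine with one
long job and $C_i\ne d$ contributes at least $1$ to this sum. A machine with
$b\ge2$ long jobs contributes at least $3bd/4-d\ge bd/4\ge b$.
\end{proof}

\section{An auxiliary instance}

Let $\delta$ be the largest power of two with $\delta\le\epsilon/6$. Rescale time so
that $d=\delta^{-2}=2^L$. To \emph{cut} a list of jobs at $t$ means to cut it at the
last job boundary where the accumulated size is at most $t$.

The first stage is the rounding of Li (2020). Every size that is at least
$\delta d$ is rounded down to an integer, which removes at most a $\delta$ fraction
of it. The smaller jobs, of total size $P_0$, are replaced by
$\lfloor P_0/(\delta d)\rfloor$ jobs of size $\delta d$. A schedule of the small jobs
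can be imitated by their replacements, and vice versa, by cutting a list at the
partial sums of the loads and giving the rest to the last machine. This changes
every load by at most $2\delta d$. By A2, the resulting set $\bar{\cal J}$ satisfies
\begin{equation}\label{eq:first}
\Delta({\cal J},\bar{\cal J})\le4\delta md,\qquad p(\bar{\cal J})\le2md,
\end{equation}
and its sizes are integers in $[\delta d,d]$.

The second stage treats each $s\in\{\delta d,2\delta d,4\delta d,\ldots,d\}$
separately. There are at most $L$ such values. Let $A_s$ be the set of jobs of
$\bar{\cal J}$ with size in $[s,2s)$, and let $k$ be the least power of two with
\begin{equation}\label{eq:k}
k\ge1200L^3\frac{s}{\delta d}.
\end{equation}
A \emph{cell} of width $\omega\in\{1,2,4,\ldots,s\}$ is an interval
$[a\omega,(a+1)\omega)\subseteq[s,2s)$ with $a$ an integer. The cells form a binary
tree. Every job is held by one cell that contains its size, and a cell records only
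the number and the total size of the jobs it holds. A cell of width $\omega$ is
\emph{full} if it holds at least
\[
\tau(\omega)=\Big\lceil\frac{256mLs}{k^2\omega}\Big\rceil
\]
jobs.

\medskip\noindent{\bf Algorithm $AUX_s$}
\begin{enumerate}
\item Set $\omega^*=1$, and apply Steps 2 and 3 to each job of $A_s$ as it arrives.
\item Among the cells of width greater than $\omega^*$ that contain the size of the
job, choose the widest one that is not full. If there is none, choose the cell of
width $\omega^*$ that contains the size. Put the job into the chosen cell.
\item If $k$ cells of some width $\omega>\omega^*$ are now full, set
$\omega^*=\omega$ and move the contents of every narrower cell to its ancestor of
width $\omega$.
\item At the end, give every job the average size of the jobs held by its cell.
Call the result $\hat A_s$.
\end{enumerate}

After each execution of Step 3, the following properties hold by induction.
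\begin{itemize}
\item[(P1)] For every $\omega>\omega^*$, fewer than $k$ cells of width $\omega$ are
full, and none holds more than $\tau(\omega)$ jobs.
\item[(P2)] Every nonempty cell has width at least $\omega^*$ and, unless it is the
root, a full parent. Hence fewer than $2k$ cells of each width are nonempty.
\item[(P3)] Either $\omega^*=1$, or at least $k$ cells of width $\omega^*$ are full.
\end{itemize}

If $\omega^*>1$, averaging may cause a large error on a machine with many jobs. We
show that the full cells in (P3) provide enough different sizes to repair it. Put
$\omega=\omega^*$, $\rho=s/(k\omega)$ and $\eta=8s/k$. By (P3), $\rho$ is a positive
integer and $k\le s\le2^L$. An \emph{adjuster} is a collection of at most $16\rho L$
disjoint pairs of jobs with the following property. Let $\lambda$ be the total size
of the smaller members of the pairs. Then, for every $y\in[0,2s]$, one can choose
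one job from each pair with total size in $[\lambda+y-\eta,\lambda+y]$.

\begin{theorem}\label{thm:adj}
Suppose that $\omega^*>1$. Let $B$ be $A_s$ or $\hat A_s$, and let $1\le h\le m$.
After any set of at most $64\rho L(m-h)$ jobs is deleted, $B$ still contains $h$
disjoint adjusters.
\end{theorem}

\begin{proof}
Number $k$ full cells of width $\omega$ by $0,\ldots,k-1$ from left to right.
Averaging keeps a job in its cell, so each of them contains at least
$256m\rho L/k$ jobs of $B$.

Fix $i$ with $1\le i<\log k$. Split the numbers into blocks of $2^{i+1}$ consecutive
ones, and match cell $a$ with cell $a+2^i$ inside each block. The \emph{span} of a
matched couple is the shortest interval containing both cells. A point lies in at
most $2^i$ spans, so the $k/2$ spans have total length at most $2^is$. At least
$k/4$ of them therefore have length at most $2^{i+2}s/k=2^{i+2}\rho\omega$. Two
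matched cells are separated by at least $(2^i-1)\omega$. Pairing the jobs of these
couples gives at least $64m\rho L$ disjoint pairs whose differences lie in
\[
[\,2^{i-1}\omega,\ 2^{i+2}\rho\omega\,].
\]
We call them pairs of order $i$.

Form $h$ collections greedily, each with $16\rho$ pairs of every order. A deleted or
previously chosen job spoils at most one pair of a given order. There are always
fewer than $64\rho L(m-h)+32\rho Lh\le64m\rho L$ such jobs, so the process succeeds.

List the differences in one collection by increasing order. A difference of order
$1$ is at most $8\rho\omega=\eta$. A difference of order $i\ge2$ is at most
$16\rho\cdot2^{i-2}\omega$, which is at most the sum of those of order $i-1$. Thus
each difference exceeds the sum of its predecessors by at most $\eta$. By induction
along the list, consecutive subset sums of the differences are at most $\eta$
apart. The differences of the highest order add up to at least
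$16\rho\cdot k\omega/4=4s$. Hence the collection is an adjuster.
\end{proof}

\begin{theorem}\label{thm:class}
$\Delta(A_s,\hat A_s)\le1200L^2ms/k\le\delta md/L$.
\end{theorem}

\begin{proof}
Averaging $c$ jobs in a cell of width $\omega'$ changes their sizes by at most
$(c-1)\omega'$ in total. By (P1) and (P2), the total change in all cells wider than
$\omega^*$ is at most
\[
L\cdot2k\cdot\frac{256mLs}{k^2}=\frac{512L^2ms}{k}.
\]
If $\omega^*=1$, no other job changes and we are done. Otherwise, let $A$ and $B$ be
the sets $A_s$ and $\hat A_s$ in either order, and take a schedule of $A$ with loads
$t_1,\ldots,t_m$. Call machine $M_i$ \emph{light} if $t_i<64\rho Ls$. A light machine
has fewer than $64\rho L$ jobs, and we give it the corresponding jobs of $B$. The
total error on the light machines is at most
\[
E=\frac{512L^2ms}{k}+m\cdot64\rho L\omega\le\frac{576L^2ms}{k}.
\]

Let $M_1,\ldots,M_h$ be the other machines, where we may assume $h\ge1$, and let
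$B'$ be the rest of $B$. Since $p(A)=p(B)$, the numbers $p(B')$ and
$t_1+\cdots+t_h$ differ by at most $E$. We make them equal, either by raising $t_h$
or by adding dummy jobs of size at most $s$ that are removed at the end. This costs
a further error of at most $E$.

By Theorem~\ref{thm:adj}, $B'$ contains disjoint adjusters $Q_1,\ldots,Q_{h-1}$. Let
$\lambda_i$ and $\mu_i$ be the total sizes of the smaller and of the larger members
of the pairs in $Q_i$. Both are at most $32\rho Ls$. Put all other jobs of $B'$ in a
list, and set
\[
a_i=(t_1+\cdots+t_i)-p(Q_1\cup\cdots\cup Q_{i-1})-\lambda_i,\qquad i=1,\ldots,h-1.
\]
We have $a_1\ge0$ and $a_i-a_{i-1}=t_i-\mu_{i-1}-\lambda_i\ge0$. Moreover, $a_{h-1}$
is at most the total size of the list, because $t_h\ge\mu_{h-1}$. Cut the list at
each $a_i$, and let $y_i\in[0,2s)$ be the amount by which the cut falls short of
$a_i$. Machine $M_i$ receives the $i$th piece of the list and, if $i>1$, the unused
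half of $Q_{i-1}$. If $i<h$, it also receives one job from each pair of $Q_i$, with
total size in $[\lambda_i+y_i-\eta,\lambda_i+y_i]$.

For every $i\le h$, the first $i$ machines now have total load in
$[t_1+\cdots+t_i-\eta,\ t_1+\cdots+t_i]$. Hence each of these machines has error at
most $\eta$. The total error is at most $2E+m\eta\le1200L^2ms/k$. The second
inequality of the theorem is \eqref{eq:k}.
\end{proof}

\begin{theorem}\label{thm:aux}
Under A1 and A2, a deterministic one-pass algorithm constructs a job set
$\hat{\cal J}$ with $O(\Phi\log^2\frac1\epsilon)$ distinct sizes such that
$\Delta({\cal J},\hat{\cal J})\le\epsilon md$. Its time is polynomial in the input
length and $1/\epsilon$. In units of $\delta^2d$, the set $\hat{\cal J}$ is described
by $O(\Phi\log^2\frac1\epsilon\log\frac m\epsilon)$ bits, and the algorithm needs only
$O(\log d)$ further bits, where $d$ is the original due date.
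\end{theorem}

\begin{proof}
The first stage runs in one pass, with one register for the small jobs that have
not yet been replaced.

If $m>1/\epsilon$, we use geometric rounding and keep only the $1+\log\frac1\delta$
leading binary digits of each size in $\bar{\cal J}$. This leaves $O(L/\delta)$ sizes
and adds at most $2\delta md$ to the error in \eqref{eq:first}.

If $m\le1/\epsilon$, let $\hat{\cal J}=\bigcup_s\hat A_s$. By \eqref{eq:union},
\eqref{eq:first} and Theorem~\ref{thm:class}, the error is at most $5\delta md$. By
(P2) and \eqref{eq:first}, the number of nonempty cells for a given $s$ is at all
times at most
\[
\min\Big\{2k(L+1),\ \frac{2md}{s}\Big\}
=O\Big(\min\Big\{\frac{L^4s}{\delta d},\ \frac{md}{s}\Big\}\Big).
\]
One term grows and the other decreases geometrically with $s$. The sum over $s$ is
therefore of the order of their geometric mean $L^2\sqrt{m/\delta}$.

In both cases only the nonempty classes or cells are stored, each with
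$O(\log\frac m\epsilon)$ bits.
\end{proof}

At most $2m/\delta$ jobs reach the second stage. For $m\le1/\epsilon$ the
construction thus takes $O(n)+\mathrm{poly}(1/\epsilon)$ arithmetic operations. The
proofs also show how to turn a schedule of $\hat{\cal J}$ into a schedule of
${\cal J}$ when the original jobs are available again.

\section{A lower bound for deterministic algorithms}

In the \emph{index problem}, Alice holds $x\in\{0,1\}^k$ and Bob holds an index $i$.
Alice sends one message, and Bob must output $x_i$ with probability at least $2/3$.
This requires $\Omega(k)$ bits, even with shared randomness (Kremer et al., 1999).
Alice's message will be the memory of a one-pass algorithm after it has read her
jobs.

Let $g$ and $k$ be positive integers such that $g$ divides $k$ and $2g\le m$. Put
\[
R=\Big\lfloor\frac m{2g}\Big\rfloor\ge\frac m{4g},\qquad B=10k,\qquad d=\frac{80k^2}{g}.
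\]
For $x\in\{0,1\}^k$, the first part of the input has $R$ copies of the two jobs
$B\pm(2i+x_i)$ for each $i=1,\ldots,k$. The second part depends on a set $S$ of $g$
indices and on bits $y_i$ for $i\in S$. For each $i\in S$ it has $R$ copies of the
two long jobs
\[
d-(B+2i+y_i)\qquad\text{and}\qquad d-(B-2i-y_i)-2B\Big(\frac kg-1\Big).
\]
The total size is $2gRd$. We use $2gR$ machines and pad to $m$ machines.

\begin{theorem}\label{thm:det}
Let $m\ge2$ and $\epsilon\le10^{-5}$. A one-pass algorithm that computes an
$\epsilon$-estimate needs $\Omega(\Phi)$ bits if it is deterministic. It needs
$\Omega(1/\sqrt\epsilon)$ bits if it is randomized and succeeds with probability at
least $2/3$.
\end{theorem}

\begin{proof}
Suppose that $y_i=x_i$ for all $i\in S$. Complete a long job of the first kind by
$B+2i+x_i$. Complete one of the second kind by $B-2i-x_i$ and $k/g-1$ pairs whose
indices are outside $S$. All loads are $d$, so $OPT=md$.

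Suppose that $y_i\ne x_i$ for all $i\in S$. No job has size $B+2i+y_i$, and any two
jobs together are larger than that. Hence none of the $gR$ long jobs of the first
kind is exact. By Theorem~\ref{thm:long}, $OPT\le md-gR/2\le md-m/8$. An
$\epsilon$-estimate separates the two cases if $2\epsilon md<m/8$, that is, if
\begin{equation}\label{eq:sep}
k^2<\frac{g}{1280\epsilon}.
\end{equation}

With $g=1$ and $y_i=1$, the algorithm solves the index problem for some
$k=\Omega(1/\sqrt\epsilon)$. This proves the randomized bound.

For the deterministic bound, let $g$ be the largest power of two that is at most
$\min\{m/2,10^{-5}/\epsilon\}$, and let $k$ be the largest power of two satisfying
\eqref{eq:sep}. Then $k^2\ge g/(5120\epsilon)$, so $k\ge4g$ and $k=\Omega(\Phi)$. A
greedy choice gives $2^{\Omega(k)}$ words in $\{0,1\}^k$ of which any two differ in at
least $k/4$ positions. Suppose that two of them, $x$ and $x'$, lead to the same
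memory. Choose $S$ among the positions where they differ, and let $y_i=x_i$. The
algorithm gives the same answer on both inputs, which is a contradiction.
\end{proof}

\section{An instance that encodes a constraint graph}

The words used above can be told apart by sampling a few positions. To go beyond
deterministic algorithms, we make the machines carry out a computation.

A \emph{constraint graph} $\Gamma$ is a multigraph without loops or isolated
vertices in which each vertex $v$ has a nonempty set $F_v$ of allowed $0/1$
assignments to its incident edges. An assignment to all edges \emph{violates} $v$ if
its restriction is not in $F_v$. The graph is \emph{satisfiable} if some assignment
violates no vertex. An \emph{$R$-fold cover} of $\Gamma$ replaces each vertex by $R$
copies with the same constraint, and each edge by a perfect matching between the
copies of its ends. Let $\viol_R(\Gamma)$ be the least number of violated vertices
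over all $R$-fold covers and all assignments.

\begin{theorem}\label{thm:embed}
For every $\beta>0$ there is a constant $c$ with the following property. Let
$\Gamma$ have $N$ vertices of degree at most $w$, where $w\ge4$, and let $R\ge1$ be
an integer. Suppose that $R=1$ or $w=4$. In time polynomial in $N$, $2^w$ and $R$,
one can construct an instance with $m=Rm_0$ machines and total size $md$ such that:
\begin{itemize}
\item[(a)] $m_0\le cw^cN^{1+\beta}$ and $d\le cw^c4^wN^{1+\beta}$;
\item[(b)] if $\Gamma$ is satisfiable, then $OPT=md$;
\item[(c)] $OPT\le md-\viol_R(\Gamma)/4$;
\item[(d)] apart from one group of jobs for each vertex $v$, the instance does not
depend on the allowed sets, and the group of $v$ depends on no allowed set other
than $F_v$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\nu=\lceil17/\beta\rceil$ and $a=\lceil N^{1/\nu}\rceil$. Hidden constants may
depend on $\nu$.

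\emph{Layout.} Place the vertices at distinct points of the grid
$\{0,\ldots,a-1\}^\nu$. We use the following consequence of the routing bounds for
paths and products of Alon et al.\ (1994). If one token lies on each grid point,
then any permutation of the tokens can be carried out in $2\nu a$ rounds, where a
round swaps tokens along disjoint grid edges. The rounds can be found in polynomial
time.

Split the edges of $\Gamma$ greedily into at most $2w$ matchings. For each matching,
route the permutation that exchanges the two ends of each of its edges. Subdivide
an edge $uv$ by $2\nu a+1$ new vertices, placed at the successive positions of the
token that travels from $u$ to $v$. A new vertex requires its two edges to have
equal values.

The resulting graph $\Gamma'$ has $O(waN)$ vertices, with $O(wa)$ at each grid
point. Adjacent vertices are at distance at most $1$. An original vertex has the
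same position as its neighbours, and a new vertex has at most one original
neighbour. If $\Gamma$ is satisfiable, so is $\Gamma'$. Moreover,
\begin{equation}\label{eq:sub}
\viol_R(\Gamma)\le\viol_R(\Gamma').
\end{equation}
Indeed, in a cover of $\Gamma'$, contract each subdivided edge and give it the value
of its first segment. The far end sees a changed value only if the path contained a
violated vertex.

\emph{Signatures.} An \emph{object} is a vertex or an edge of $\Gamma'$. Let
$\pi(o)$ be the position of the object $o$, where an edge is placed at one of its
ends. Greedily choose positive integers $\chi(o)=O(wa)$ that are different for
distinct objects at Euclidean distance at most $3$. Let $f_1(o)$ be the indicator of
the original vertices, and $f_2(o)$ that of the edges incident to original
vertices. Define
\[
\sigma(o)=\big(1,\ \chi(o),\chi(o)^2,\ldots,\chi(o)^5,\ \pi(o),\ \|\pi(o)\|^2,\ f_1(o),f_2(o)\big),
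\]
and extend $\sigma$ additively to multisets. Let $O_v$ consist of $v$ and its
incident edges. We claim the following for any multiset $O$ with
$\sigma(O)=\sigma(O_v)$.
\begin{itemize}
\item[(S1)] If $\deg v\le4$, then $O=O_v$.
\item[(S2)] If $v$ is original, then $O$ consists of $v$ and $\deg v$ edges incident
to $v$, possibly with repetitions.
\end{itemize}
The signature determines $|O|$ and $\sum_{o\in O}\|\pi(o)-\pi(v)\|^2$. This sum is at
most $2$ if $v$ is new, and $0$ if $v$ is original. Hence all objects of $O$ and
$O_v$ are within $\sqrt2$ of $\pi(v)$, and $\chi$ distinguishes them. By Newton's
identities, the first five power sums determine a multiset of at most five numbers.
This proves (S1). If $v$ is original, all objects of $O$ are at $\pi(v)$, and the
coordinates $f_1$ and $f_2$ give (S2).

\emph{Jobs.} An edge of $\Gamma'$ meets at most $w$ other edges. We can therefore
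choose weights $u_e\in\{1,2,4,\ldots,2^w\}$ that differ on adjacent edges. Put
$W=2^{w+1}$ and orient the edges arbitrarily. For $x\in\{0,1\}$, let
$y_{v,e}(x)=u_ex$ if $v$ is the head of $e$, and $y_{v,e}(x)=u_e(1-x)$ if it is the
tail.

Write the coordinates of $\sigma(o)$ as the digits of a mixed radix integer, with
the first coordinate most significant, and append one last digit with range
$[0,W]$. Each digit except the first gets radix one more than $w+1$ times its
largest value, so that $w+1$ such numbers add without carries. Let $\bar\sigma(o)$
be the integer whose last digit is $0$. The place value of the first digit is
\[
U=O\big(w^{O(1)}2^wa^{15+\nu+2}\big)=O\big(w^{O(1)}2^wN^{1+\beta}\big).
\]
Set $T=(w+2)U$ and $d=2^{w+3}T$, and let $m_0$ be twice the number of vertices of
$\Gamma'$. This gives (a). The instance has $R$ copies of each of the following
jobs.
\begin{itemize}
\item For each edge $e$, the \emph{edge jobs} $\bar\sigma(e)$ and
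$\bar\sigma(e)+u_e$, and the \emph{balancing jobs} $T$ and $T+u_e$.
\item For each vertex $v$ and each $x\in F_v$, the \emph{vertex job}
$\bar\sigma(v)+W-\sum_{e\ni v}y_{v,e}(x_e)$. Let $P_v$ be the sum of these sizes over
$x\in F_v$.
\item For each vertex $v$, the jobs $d-T_v$ and $d-T'_v$, where
\[
T_v=\sum_{o\in O_v}\bar\sigma(o)+W,\qquad
T'_v=P_v-\bar\sigma(v)-W+\sum_{e\ni v}(T+u_e).
\]
\end{itemize}
We have $T_v<(|O_v|+1)U\le T$ and $0<T'_v\le2^wT+2wT\le d/4$, so the jobs of the last
kind are long. The sum of all $T_v$ and $T'_v$ is
\[
\sum_vP_v+\sum_e\big(2\bar\sigma(e)+2T+2u_e\big),
\]
which is the total size of one copy of all the other jobs. Hence the total size is
$md$. Only the vertex jobs of $v$ and the job $d-T'_v$ depend on $F_v$, which gives
(d).

\emph{Proof of (b).} Let $x$ satisfy $\Gamma'$. Put $d-T_v$ on one machine with the
vertex job of $v$ that belongs to $x$ and with the edge jobs
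$\bar\sigma(e)+y_{v,e}(x_e)$ for $e\ni v$. Put $d-T'_v$ on a second machine with the
other vertex jobs of $v$ and the balancing jobs $T+u_e-y_{v,e}(x_e)$. Both loads are
$d$. The two ends of an edge use different edge jobs and different balancing jobs.
Repeating this $R$ times schedules all jobs.

\emph{Proof of (c).} Take a schedule with early work $X$, and regard the $R$ jobs
$d-T_v$ as the copies of $v$. Call a copy \emph{good} if it is exact and, in the case
$\deg v>4$, all neighbours of $v$ are exact as well. This case occurs only for
$R=1$. A new vertex has at most one original neighbour, so by
Theorem~\ref{thm:long} at most $4(md-X)$ copies are not good.

The other jobs on the machine of an exact copy add up to $T_v<T$, so they are edge
and vertex jobs. Each is at least $U$, so there are at most $|O_v|\le w+1$ of them
and no carries occur. Their objects therefore have signature $\sigma(O_v)$.

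If the copy is good, its machine holds one vertex job of $v$ and exactly one job
$\bar\sigma(e)+y_e$ for each $e\ni v$. For $\deg v\le4$ this is (S1). For $\deg v>4$
it follows from (S2), because each edge at $v$ has only two edge jobs and the exact
neighbour holds one of them. Let the vertex job belong to $x\in F_v$. The last digit
gives $\sum_ey_e=\sum_ey_{v,e}(x_e)$. Since the weights at $v$ are distinct powers of
two, $y_e=y_{v,e}(x_e)$ for every $e\ni v$.

For each edge $e$, hand the edge jobs not held by good copies to the remaining
copies of its two ends, one to each. A copy of $v$ that holds $\bar\sigma(e)+y$
\emph{reads} the value $x$ with $y_{v,e}(x)=y$. If $t$ copies of the head hold
$\bar\sigma(e)+u_e$, then $t$ copies of the tail hold $\bar\sigma(e)$. Thus equally
many copies on the two sides read $1$, and we can match copies that read the same
value. We obtain an $R$-fold cover of $\Gamma'$ and an assignment that violates no
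good copy. By \eqref{eq:sub}, $\viol_R(\Gamma)\le4(md-X)$.
\end{proof}

\section{A lower bound for randomized algorithms}

Changing one size by one unit changes $OPT$ by at most one. A single input bit must
therefore be read by many machines, and storing it many times would cost too much.
We use a Reed--Muller code instead.

Fix $r\ge2$, and let $q\ge2r$ be a power of two. Identify $V=\mathbb F_q^r$ with
$\{0,1\}^{r\log q}$ as an additive group. Choose $H\subseteq\mathbb F_q$ with
$|H|=\lfloor q/r\rfloor$, and put $Z=H^r$, so that $|Z|=\Theta(q^r)$. A word
$x\in\{0,1\}^Z$ extends to a polynomial $f$ on $V$ of degree less than $|H|$ in each
variable. Its total degree is at most $q-2$. Since
$\sum_{\lambda\in\mathbb F_q}\lambda^i=0$ for $0\le i\le q-2$, the values of $f$ on any
affine line add up to zero.

Fix an $\mathbb F_2$-linear map $\psi:\mathbb F_q\to\mathbb F_2$ with $\psi(1)=1$, and
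let $c_x=\psi\circ f$. A \emph{ray} is a line through the origin with the origin
removed. There are at least $q^{r-1}$ rays, they are pairwise disjoint, and
\begin{equation}\label{eq:ray}
x(z)=\bigoplus_{y\in\ell}c_x(z+y)\qquad\text{for every $z\in Z$ and every ray $\ell$.}
\end{equation}

The \emph{butterfly} has wires indexed by $V$ and $r\log q$ layers. In layer $i$, any
two wires whose indices differ only in bit $i$ enter a \emph{switch}, which passes
them on either straight or crossed. If the switches of layer $i$ are crossed
exactly when bit $i$ of $z$ is $1$, then output $y$ is connected to input $z+y$. We
call this the \emph{setting} $z$.

\begin{theorem}\label{thm:rand}
For every $\gamma>0$ there is an $\epsilon_0>0$ such that the following holds for all
$\epsilon\le\epsilon_0$ and $m\ge2$. A randomized one-pass algorithm that computes an
$\epsilon$-estimate with probability at least $2/3$ needs $\Omega(\Phi^{1-\gamma})$
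bits, where the hidden constant depends only on $\gamma$.
\end{theorem}

\begin{proof}
Assume $\gamma\le1$ and put $\theta=\gamma/4$. Since $\Phi\ge\epsilon^{-1/2}$, it
suffices to prove the bound $\Omega(\epsilon^{2\theta}\Phi)$. For
$m\le\epsilon^{-2\theta}$ this follows from Theorem~\ref{thm:det}. Otherwise let
\[
M=\min\{m,\epsilon^{\theta-1}\}\ge\epsilon^{-2\theta},\qquad
R=\lfloor m/M\rfloor,\qquad r=\lceil4/\theta\rceil.
\]
Let $b$ be the largest integer with $4^b\le\epsilon^{\theta-1}/M$, and let $q$ be the
largest power of two with $q^r\le M\epsilon^\theta$. Then $b\ge0$, and $b=0$ whenever
$R>1$. Also $q\le\epsilon^{-\theta/4}$, and $q\ge2r$ for small $\epsilon$.

In the index problem, let Alice hold a word $x_j\in\{0,1\}^Z$ for each
$j\in\{0,1\}^b$, and let Bob hold $(j^*,z)$. Consider the following constraint graph
$\Gamma$.
\begin{itemize}
\item For each $\xi\in V$, a \emph{table vertex} has $b$ address edges and one output
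edge. Its allowed assignments are $(j,c_{x_j}(\xi))$ for $j\in\{0,1\}^b$.
\item Each address edge ends in a vertex of degree one, and these vertices fix the
address to $j^*$.
\item The output edges are the inputs of the butterfly. Each switch is a vertex of
degree four whose constraint is the pair of equalities given by the setting $z$.
\item For each ray, a chain of XOR vertices of degree three adds the butterfly
outputs in that ray, and a vertex of degree one requires the result to be $1$.
Output $0$ ends in a vertex that allows both values.
\end{itemize}
The underlying multigraph is independent of both inputs. Alice knows the
constraints of the table vertices, and Bob knows all the others.

If $x_{j^*}(z)=1$, then $\Gamma$ is satisfiable by \eqref{eq:ray}. Suppose that
$x_{j^*}(z)=0$. Split every switch into its two equality constraints. The graph
becomes a forest, with one unsatisfiable tree for each ray. Any $R$-fold cover of
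$\Gamma$ becomes a cover of this forest, and a cover of a tree consists of $R$
disjoint copies of the tree. Each of these copies contains a violated vertex. As a
switch was split into two vertices, $\viol_R(\Gamma)\ge Rq^{r-1}/2$.

Apply Theorem~\ref{thm:embed} with $\beta=\theta/4$ and $w=\max\{4,b+1\}$. We have
$N=O(q^r\log\frac1\epsilon)$ and $w=O(\log\frac1\epsilon)$, so for small $\epsilon$
\[
m_0\le q^r\epsilon^{-\theta/2}\le M,\qquad d\le256\cdot4^bq^r\epsilon^{-\theta/2}.
\]
Pad the instance to $m$ machines. Using $m\le2RM$ and
$\epsilon M4^b\le\epsilon^\theta$, we get for small $\epsilon$
\[
2\epsilon md\le1024Rq^r\epsilon^{\theta/2}
<\tfrac18Rq^r\epsilon^{\theta/4}\le\tfrac18Rq^{r-1}.
\]
By (b) and (c), an $\epsilon$-estimate determines $x_{j^*}(z)$. By (d), Alice can feed
the algorithm the groups of the table vertices, and Bob can feed it all remaining
jobs. Since $M\ge\epsilon^\theta\min\{m,1/\epsilon\}$, the memory must have
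\[
\Omega(2^b|Z|)=\Omega\big(\epsilon^{3\theta/2}\sqrt{M/\epsilon}\big)
=\Omega(\epsilon^{2\theta}\Phi)
\]
bits.
\end{proof}

\section{A lower bound for polynomial time preprocessing}

An algorithm with free access to the input could summarize it by solving it, so a
lower bound must now restrict the running time. We use the following special case
of the complementary witness lemma of Dell \& van Melkebeek (2014). Let $t(s)\ge1$ be
polynomially bounded. Suppose that a polynomial time algorithm maps every list of
$t(s)$ Boolean formulas, each of length at most $s$, to a string of $O(t(s))$ bits
that determines whether at least one of them is satisfiable. Then $\NPcoNP$.

\begin{theorem}\label{thm:comp}
Fix $0<\alpha\le1$ and $\gamma>0$. Suppose that a deterministic algorithm, in time
polynomial in the input length and $1/\epsilon$, maps every pair $(I,\epsilon)$ with
$m\le\epsilon^{-\alpha}$ to a string of $O(\epsilon^{-(1+\alpha)/2+\gamma})$ bits.
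Suppose also that this string, together with $m$, $d$ and $\epsilon$, determines an
$\epsilon$-estimate. Then $\NPcoNP$.
\end{theorem}

\begin{proof}
The integer constants $r\ge2$ and $r'\ge0$ are chosen below. For large $s$, let $q$
be the power of two with $s<q\le2s$. Put $b=r'\log q$ and
$t(s)=2^b|Z|=\Theta(q^{r+r'})$. Index the given formulas as $\varphi_{j,z}$ with
$j\in\{0,1\}^b$ and $z\in Z$, and encode each by exactly $q$ bits. Let
$x_{j,i}\in\{0,1\}^Z$ be the word whose entry at $z$ is bit $i$ of $\varphi_{j,z}$.

We use a butterfly whose wires carry \emph{packets} of $r\log q+b+q\le2q$ bits. It is
built from three kinds of modules.
\begin{itemize}
\item The \emph{source} at input $\xi$ chooses any $j\in\{0,1\}^b$ and emits the packet
$(\xi,j,c_{x_{j,1}}(\xi),\ldots,c_{x_{j,q}}(\xi))$. The last $q$ bits are the
\emph{payload}. They come from $q$ table vertices of degree $b+1$, which all receive
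the address $j$.
\item A \emph{switch} requires its two outgoing packets to equal its two incoming
packets, in either order.
\item The \emph{test} of a ray $\ell$ has two requirements. There must be $z\in Z$ and
$j$ such that the packet at each output $y\in\ell$ begins with $(z+y,j)$. In addition,
the XOR of these payloads must encode a satisfiable formula.
\end{itemize}
Output $0$ is unconstrained. Apart from the table vertices, each module is a
nondeterministic Boolean circuit. For large $s$ its size is $q^{O(1)}$, with an
exponent independent of $r$ and $r'$. Such a circuit is a constraint graph of degree
at most three: wires are edges, and gates, branchings, constants, guessed bits and
the accepting output are vertices. We obtain a constraint graph $\Gamma$ with
$N\le q^{r+c_0}$ vertices, where $c_0$ is an absolute integer constant.

If $\varphi_{j,z}$ is satisfiable, let all sources choose $j$ and use the setting $z$.
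By \eqref{eq:ray}, every test reconstructs $\varphi_{j,z}$, so $\Gamma$ is satisfiable.

Suppose that no formula is satisfiable, and take any assignment. Call a module
\emph{broken} if it contains a violated vertex. In each switch, pair the outgoing
with the incoming wires, so that paired wires carry equal packets if the switch is
not broken. This gives wire-disjoint routes from the outputs back to the sources.
If a test and all modules on its routes were unbroken, then by \eqref{eq:ray} the
XOR of its payloads would be some $\varphi_{j,z}$, and this formula would be
satisfiable. Hence each of the at least $q^{r-1}$ tests is broken or has a broken
module on one of its routes. A module serves at most two tests in this way, so
$\viol_1(\Gamma)\ge q^{r-1}/2$.

Apply Theorem~\ref{thm:embed} with $R=1$, $w=\max\{4,b+1\}$ and $\beta=1/(r+c_0)$. For
large $s$ we obtain, in polynomial time, an instance with
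\[
m\le q^{r+c_0+2},\qquad d\le q^{r+2r'+c_0+2}.
\]
Its optimal value is $md$ if some formula is satisfiable, and at most
$md-q^{r-1}/8$ otherwise.

Put $c_1=2c_0+6$, and fix an integer $E$ with $\min\{\alpha,\gamma\}E\ge c_1+2$. Choose
\[
r=\lfloor\alpha E\rfloor-c_1,\qquad r'=\lfloor(1-\alpha)E/2\rfloor,\qquad
\epsilon=q^{-E}.
\]
Then $m\le\epsilon^{-\alpha}$. Since $r+2r'+c_1\le E$, we have
$2\epsilon md\le2q^{r-2}<q^{r-1}/8$ for large $s$. An $\epsilon$-estimate therefore
decides whether some formula is satisfiable. Finally,
\[
r+r'\ge\frac{1+\alpha}2E-c_1-2\ge\Big(\frac{1+\alpha}2-\gamma\Big)E.
\]
Thus the output of the assumed algorithm, together with $s$, $m$, $d$ and
$\epsilon$, has $O(t(s))$ bits. The complementary witness lemma gives $\NPcoNP$.
\end{proof}

For $m\le\epsilon^{-\alpha}$, Theorem~\ref{thm:aux} produces such a string with
$O(\epsilon^{-(1+\alpha)/2}\log^3\frac1\epsilon)$ bits. The exponent in
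Theorem~\ref{thm:comp} is therefore best possible.

\section{Conclusion}

For $P|d_j=d|X$, the summary left after one pass needs about
$\Phi=\min\{\sqrt{m/\epsilon},1/\epsilon\}$ bits. The bounds agree up to logarithmic
factors for deterministic algorithms, and in the exponent of $\Phi$ for randomized
ones. For $m\le\epsilon^{-\alpha}$ with $0<\alpha\le1$, polynomial time preprocessing
has the same optimal exponent unless $\NPcoNP$.

All our hard instances have total size $md$ and satisfy $\epsilon d<1/4$. Their
optimal makespan is $d$ when $OPT=md$, and at least $d+1$ otherwise. Hence
Theorems~\ref{thm:det}, \ref{thm:rand} and \ref{thm:comp} also hold for estimating
the optimal makespan with relative error $\epsilon$. Theorem~\ref{thm:aux} bounds
only the total error over the machines, and we do not know whether it extends to
the makespan. It is also open whether the logarithmic factors in
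Theorem~\ref{thm:aux} can be removed, and whether a second pass helps.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{0pt}}
\item Alon, N., Azar, Y., Woeginger, G. J., \& Yadid, T. (1998). Approximation
schemes for scheduling on parallel machines. {\it Journal of Scheduling}, 1(1),
55--66.
\item Alon, N., Chung, F. R. K., \& Graham, R. L. (1994). Routing permutations on
graphs via matchings. {\it SIAM Journal on Discrete Mathematics}, 7(3), 513--530.
\item Behrend, F. A. (1946). On sets of integers which contain no three terms in
arithmetical progression. {\it Proceedings of the National Academy of Sciences},
32(12), 331--332.
\item Chen, L., Hu, T., Lian, J., Mao, Y., \& Zhang, G. (2026). Faster approximation
schemes for scheduling on related machines. arXiv:2612.42845.
\item Chen, L., Jansen, K., \& Zhang, G. (2018). On the optimality of exact and
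approximation algorithms for scheduling problems. {\it Journal of Computer and
System Sciences}, 96, 1--32.
\item Chen, L., Tao, L., \& Verschae, J. (2021). Tight running times for minimum
$\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$.
arXiv:2107.06261.
\item Chen, X., Liang, Y., Sterna, M., Wang, W., \& B{\l}a\.{z}ewicz, J. (2020). Fully
polynomial time approximation scheme to maximize early work on parallel machines
with common due date. {\it European Journal of Operational Research}, 284(1), 67--74.
\item Cormode, G., \& Vesel\'y, P. (2021). Streaming algorithms for bin packing and
vector scheduling. {\it Theory of Computing Systems}, 65, 916--942.
\item Dell, H., \& van Melkebeek, D. (2014). Satisfiability allows no nontrivial
sparsification unless the polynomial-time hierarchy collapses. {\it Journal of the
ACM}, 61(4), Article 23.
\item Galil, Z., \& Margalit, O. (1991). An almost linear-time algorithm for the
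dense subset-sum problem. {\it SIAM Journal on Computing}, 20(6), 1157--1189.
\item Gy\"orgyi, P., \& Kis, T. (2020). A common approximation framework for early
work, late work, and resource leveling problems. {\it European Journal of
Operational Research}, 286(1), 129--137.
\item Ishai, Y., Kushilevitz, E., Ostrovsky, R., \& Sahai, A. (2004). Batch codes and
their applications. {\it Proceedings of STOC 2004}, 262--271.
\item Jansen, K., Klein, K.-M., \& Verschae, J. (2020). Closing the gap for makespan
scheduling via sparsification techniques. {\it Mathematics of Operations Research},
45(4), 1371--1392.
\item Knop, D., \& Kouteck\'y, M. (2020). Scheduling kernels via configuration LP.
arXiv:2003.02187.
\item Kremer, I., Nisan, N., \& Ron, D. (1999). On randomized one-round communication
complexity. {\it Computational Complexity}, 8(1), 21--49.
\item Li, W. (2020). Improved approximation schemes for early work scheduling on
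identical parallel machines with common due date. arXiv preprint, July 2020.
\item Lokshtanov, D., Panolan, F., Ramanujan, M. S., \& Saurabh, S. (2017). Lossy
kernelization. {\it Proceedings of STOC 2017}, 224--237.
\item Palma Foster, C., Schewior, K., \& Soto, J. A. (2026). Maximizing early work on
identical parallel machines via the configuration LP. arXiv:2612.29277.
\item Shrivastava, N., Buragohain, C., Agrawal, D., \& Suri, S. (2004). Medians and
beyond: new aggregation techniques for sensor networks. {\it Proceedings of SenSys
2004}, 239--249.
\item Sterna, M., \& Czerniachowska, K. (2017). Polynomial time approximation scheme
for two parallel machines scheduling with a common due date to maximize early work.
{\it Journal of Optimization Theory and Applications}, 174, 927--944.
\end{list}

\end{document}
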